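\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\myparagraph}[1]{\medskip{\noindent\bf{#1}~~}}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\FFF}{\mathfrak F}
\newcommand{\LLL}{\mathfrak L}
\newcommand{\TTT}{\mathfrak T}
\newcommand{\oo}{{\bf o}}
\newcommand{\0}{{\bf 0}}
\newcommand{\1}{{\bf 1}}
\newcommand{\ol}{\overline}
\newcommand{\ra}{\rightarrow}
\newcommand{\la}{\leftarrow}
\newcommand{\menge}[2]{\big\{{#1}\ \big|\ {#2}\big\}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Minimizing Orthant Submodular Functions:\\ A Min-Max-Theorem and a Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of functions with $k$ nonzero labels that are submodular on every orthant and are given by an evaluation oracle. Bisubmodular, skew bisubmodular and $k$-submodular functions all arise by requiring the marginal values of each variable to lie in an upward closed set $C\subseteq\RR^k$. We decide, for every $k$ and every such $C$, whether minimization is tractable.

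If $C$ satisfies one explicit inequality, we prove a Min-Max-Theorem over a polytope of greedy vectors and obtain a strongly polynomial algorithm. Otherwise exponentially many evaluations are needed. The classification yields a maximal tractable generalization of bisubmodularity to $k$ labels, and the best possible additive approximation for $k$-submodular minimization.
\end{abstract}

\section{Introduction}

Few classes of discrete functions can be minimized efficiently when only an evaluation oracle is available. Submodular set functions are the central example \cite{Edmonds,GLS}. The greedy algorithm produces linear lower bounds on such a function, and by Edmonds' Min-Max-Theorem some convex combination of these bounds certifies the minimum. We ask how far this mechanism extends when every element can be chosen with one of $k$ labels.

\myparagraph{Orthant submodular functions}are the functions that become submodular set functions whenever one label is fixed for each element \cite{WZ}. This property alone does not make minimization tractable, because it says nothing about how the labels of one element compete. The missing information is a condition on the \emph{marginal vector} $w\in\RR^k$, which lists the change in value when a given element is added with each of the $k$ labels.

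For $k=2$ the condition $w_1+w_2\geq0$ gives the bisubmodular functions. They have a Min-Max-Theorem \cite{Fuji} and can be minimized in strongly polynomial time \cite{Qi,MF}. The condition $\alpha w_1+\beta w_2\geq0$ gives the skew bisubmodular functions \cite{HKP}, which are tractable as well \cite{HKr,FTY}.

For general $k$, the condition $w_a+w_b\geq0$ for all $a\neq b$ gives the {\bf $k$-submodular functions} of Huber and Kolmogorov \cite{HK}. They proved a Min-Max-Theorem for this class, with a dual feasible set that is not convex. They asked whether it leads to a polynomial or pseudo-polynomial algorithm, and whether the associated polyhedron is well-characterized. The algorithmic question is listed as open in \cite{BCR,KY}.

\myparagraph{This work: all monotonicity conditions.}
We consider every condition of the form $w\in C$, where $C\subseteq\RR^k$ is closed upwards. This only says that adding nonnegative costs for single labels keeps a function in the class. The set $C$ need not be convex, symmetric or a cone.

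The answer depends on one inequality. Take $w\geq0$, and suppose that for each label $a$ in some set $A$ we can replace the single entry $w_a$ by a negative number $-u_a$ and obtain a vector of $C$. We call $C$ \emph{tame} if this always implies
\[
\sum_{a\in A}\frac{u_a}{u_a+w_a}\ \leq\ 1 .
\]
{\bf Our contributions} are the following.
First, for tame sets we prove a Min-Max-Theorem over a polytope and give a strongly polynomial minimization algorithm (Section~\ref{sec:main}).
Second, we show that every other set leads to an intractable problem, both for oracles and for circuits (Section~\ref{sec:hard}).
Third, we identify a natural maximal tractable class for each $k$ (Section~\ref{sec:cone}). Its condition is
\[
\sum_a w_aq_a^2\geq0\qquad\mbox{for all $q\in\RR^k$ with }\sum_aq_a=0 .
\]
For $k=2$ this is bisubmodularity. For larger $k$, $k$-submodularity is the same condition imposed only on vectors $q$ with two nonzero entries.

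It follows that the conditions $\rho w_a+w_b\geq0$ with $\rho\geq1$ are tractable exactly when $\rho\geq k-1$. For $k\geq3$ the case $\rho=1$ lies on the hard side, so the questions of \cite{HK} have negative answers. Our algorithm still approximates the minimum of any $k$-submodular function with the best possible additive error. In Section~\ref{sec:multi} we apply the classification to multimatroids, and in Section~\ref{sec:disc} we discuss its limits.

\myparagraph{Related work: VCSPs and oracles.}
Sums of $k$-submodular terms of bounded arity can be minimized by linear programming \cite{KTZ}, and all finite-valued constraint languages have been classified \cite{TZ}. These results need the individual terms and do not apply to an oracle. In the oracle model, the closest earlier results are the algorithms for skew bisubmodular functions \cite{HKr,FTY}. They cover the tractable side of our theorem for $k=2$, and we show that they cannot be extended there. Further Min-Max-Theorems in the spirit of \cite{HK} appear in \cite{FT}. Oracle algorithms are also known for submodular functions on diamonds \cite{FKMTT} and for certain symmetric polymorphisms \cite{BCR}.

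Several of our tools are borrowed. The interpolation between two labelings in Lemma~\ref{lem:valid} is familiar from submodular and $k$-submodular \emph{maximization} \cite{BFNS,WZ,ITY}. Lower bounds by a hidden random solution are standard \cite{FMV,ITY}, and their transfer to circuits by list decoding is due to Dobzinski and Vondr\'ak \cite{DV}. The main new ingredient is a greedy procedure that chooses both the order and the labels adaptively, and that succeeds exactly when the lower bound construction fails.

\myparagraph{Recent related work.}
A polynomial algorithm for submodular functions on products of modular lattices was announced in \cite{Modular}. Chen \cite{Chen} determined the oracle threshold for monotone $k$-submodular maximization. Neither result overlaps with ours.

\section{Definitions and Notations}\label{sec:not}

We follow the notation of \cite{HK}. Let $\TTT=\{\oo\}\cup\LLL$ be a star with root $\oo$ and a set $\LLL$ of $k\geq2$ leaves, and let $[n]:=\{1,\dots,n\}$. Elements of $\TTT^n$ are \emph{labelings}, and $\0:=(\oo,\dots,\oo)$. We write $\supp(T):=\menge{i}{T_i\neq\oo}$ and $|T|:=|\supp(T)|$. We write $T\leq U$ if $T_i\in\{\oo,U_i\}$ for all $i$. For a labeling or a vector $z$, we denote by $z[i\la s]$ the result of replacing its $i$-th entry by $s$. Vectors are compared componentwise.

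Let $f:\TTT^n\ra\RR$. If $T_i=\oo$, the \emph{marginal vector} $\partial_if(T)\in\RR^\LLL$ has the entries $f(T[i\la a])-f(T)$ for $a\in\LLL$. The function $f$ is \emph{orthant submodular} if
\begin{equation}\label{eq:dr}
\partial_if(U)\leq\partial_if(T)\qquad\mbox{whenever $T\leq U$ and $U_i=\oo$.}
\end{equation}

An \emph{upper set} is a non-empty closed set $C\subseteq\RR^\LLL$ such that $w\in C$ and $v\geq w$ imply $v\in C$. For upper sets $C_1,\dots,C_n$, let $\FFF(C_1,\dots,C_n)$ be the class of orthant submodular functions $f$ with $f(\0)=0$ and
\[
\partial_if(T)\in C_i\qquad\mbox{whenever $T_i=\oo$.}
\]
We write $\FFF(C)$ if all $C_i$ equal $C$ and $n$ is arbitrary. For $\rho\geq1$ let
\[
D_\rho:=\menge{w\in\RR^\LLL}{\rho w_a+w_b\geq0\mbox{ for all }a\neq b}.
\]
Then $\FFF(D_1)$ is the class of $k$-submodular functions with $f(\0)=0$ \cite{HK,WZ}.

\begin{definition}
An \emph{obstruction} in $C$ consists of a set $A\subseteq\LLL$, a vector $w\in\RR_{\geq0}^\LLL$ and numbers $u_a>0$ for $a\in A$ such that
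\[
w[a\la-u_a]\in C\ \mbox{ for all }a\in A\qquad\mbox{and}\qquad\sum_{a\in A}\frac{u_a}{u_a+w_a}>1 .
\]
An upper set without obstructions is called \emph{tame}.
\end{definition}
In an obstruction we always have $|A|\geq2$ and $w\in C$.

The \emph{floors} of a vector $w\in C$ are the numbers
\[
\ell_a(w):=\inf\menge{s}{w[a\la s]\in C},\qquad a\in\LLL .
\]
We call $C$ \emph{proper} if all floors are finite; the infimum is then attained. Since $C$ is closed upwards,
\begin{equation}\label{eq:floor}
v\in C\mbox{ and }v\leq w\qquad\mbox{imply}\qquad v_a\geq\ell_a(w).
\end{equation}
Algorithms know the sets $C_i$ and access $f$ by evaluations. When we speak of running time, we assume that $f$ is rational and that the floors of rational vectors are rational and are supplied by an oracle. In our examples they are given by explicit formulas.

\section{Min-Max-Theorem and Algorithm for Tame Sets}\label{sec:main}

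In this section we state the classification and prove its positive half.

\subsection{The Main Theorems}

\begin{theorem}\label{thm:dich}
Let $C\subseteq\RR^\LLL$ be an upper set.
\begin{enumerate}
\item[(a)] If $C$ is tame, then every $f\in\FFF(C)$ can be minimized deterministically with a number of evaluations polynomial in $n$ and $k$. Given the floors of $C$, this can be done in strongly polynomial time.
\item[(b)] If $C$ is not tame, there is a $c>0$ such that the following holds for all large $n$. A randomized algorithm that decides for $f\in\FFF(C)$, with probability at least $2/3$, whether $\min f<0$ needs at least $e^{cn}$ evaluations. Moreover, some nonnegative $f\in\FFF(C)$ cannot be certified to be nonnegative by fewer than $e^{cn}$ of its values.
\end{enumerate}
\end{theorem}

Part (a) comes with a Min-Max-Theorem. For $y\in\RR^{n\times\LLL}$ we put $y_{i\oo}:=0$ and
\[
\ol y(T):=\sum_{i=1}^ny_{iT_i},\qquad \|y\|^-:=-\sum_{i=1}^n\min_{a\in\TTT}y_{ia}.
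\]
For a vector $w$ of a proper upper set and for $a\in\LLL$, define $\gamma(w,a)\in\RR^\LLL$ by
\[
\gamma(w,a)_a:=w_a,\qquad\gamma(w,a)_b:=\ell_b(w)\quad\mbox{for }b\neq a .
\]
Let $C_1,\dots,C_n$ be proper and $f\in\FFF(C_1,\dots,C_n)$. Take $K\in\LLL^n$ and an ordering $i_1,\dots,i_n$ of $[n]$. Let $K^h$ agree with $K$ on $i_1,\dots,i_h$ and be $\oo$ elsewhere. The \emph{greedy vector} of the chain $\0=K^0\leq\dots\leq K^n=K$ is the vector $y\in\RR^{n\times\LLL}$ with
\[
y_{i_h}:=\gamma\big(\partial_{i_h}f(K^{h-1}),K_{i_h}\big),\qquad h\in[n],
\]
where the floors are taken in $C_{i_h}$. Let $B(f)$ be the convex hull of all greedy vectors. It depends on the sets $C_i$ as well as on $f$.

\begin{theorem}\label{thm:minmax}
Let $C_1,\dots,C_n$ be tame proper upper sets and let $f\in\FFF(C_1,\dots,C_n)$. Then
\begin{equation}\label{eq:minmax}
\min_{T\in\TTT^n}f(T)=\max_{y\in B(f)}-\|y\|^- .
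\end{equation}
Moreover, a minimizer of $f$ can be found in strongly polynomial time.
\end{theorem}

For $k=2$ and $C_i=D_1$, the polytope $B(f)$ is the bisubmodular polyhedron and \eqref{eq:minmax} is the bisubmodular Min-Max-Theorem \cite{Fuji}. In general an optimal $y$ is a convex combination of at most $nk+1$ greedy vectors, each of which is determined by $O(nk)$ evaluations. So \eqref{eq:minmax} is a good characterization.

\subsection{Properties of Tame Sets}

We first record what tameness says about two labels.

\begin{lem}\label{lem:pair}
Let $C$ be tame. Then no vector of $C$ has two negative entries. If $v,v'\in C$ and $a\neq b$ satisfy $v_a<0$ and $v'_b<0$, then
\[
v_av'_b\leq v_bv'_a .
\]
\end{lem}
\begin{proof}
Suppose that $v\in C$ has negative entries $v_a$ and $v_b$. Take $A=\{a,b\}$, let $w$ be the positive part of $v$, and put $u_a=-v_a$ and $u_b=-v_b$. This is an obstruction with sum $2$.

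For the second claim we thus have $v_b,v'_a\geq0$. Put $w_a:=v'_a$, $w_b:=v_b$, and $w_c:=\max\{v_c,v'_c\}\geq0$ for the other leaves. With $u_a:=-v_a$ and $u_b:=-v'_b$ we get $w[a\la-u_a]\geq v$ and $w[b\la-u_b]\geq v'$. Tameness gives $\frac{u_a}{u_a+w_a}+\frac{u_b}{u_b+w_b}\leq1$, which is equivalent to $u_au_b\leq w_aw_b$.
\end{proof}

For the rest of this subsection let $C$ be tame and proper, and fix $\mu\in\RR^\LLL_{\geq0}$ with $\sum_a\mu_a\leq1$. For $w\in C$ put
\[
V_a(w):=\langle\mu,\gamma(w,a)\rangle=\mu_aw_a+\sum_{b\neq a}\mu_b\ell_b(w).
\]
We say that the leaf $a$ is \emph{available for $w$ at level $t$} if
\[
V_a(w)\geq t\,w_a .
\]
If $w_a>0$, this holds for all sufficiently small $t$. If $w_a<0$, it holds for all sufficiently large $t$. The next two lemmas locate these thresholds.

\begin{lem}\label{lem:ends}
Let $w\in C$. If $w_a<0$, then $a$ is available for $w$ at level $1$. If $w\geq0$, then some leaf is available for $w$ at level $0$.
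\end{lem}
\begin{proof}
If $w_a<0$, then $\ell_b(w)\geq0$ for all $b\neq a$ by Lemma~\ref{lem:pair}. Hence $V_a(w)\geq\mu_aw_a\geq w_a$.

Let $w\geq0$. Put $A:=\menge{a}{\ell_a(w)<0}$ and $u_a:=-\ell_a(w)$ for $a\in A$. By tameness there is a probability vector $q$ on $\LLL$ with $q_a\geq u_a/(u_a+w_a)$ for all $a\in A$. Then $q_bw_b+(1-q_b)\ell_b(w)\geq0$ for every $b\in\LLL$, and so
\[
\sum_aq_aV_a(w)=\sum_b\mu_b\big(q_bw_b+(1-q_b)\ell_b(w)\big)\geq0 .
\]
Thus $V_a(w)\geq0$ for some $a$.
\end{proof}

The following is the key lemma. Informally, it is safe to wait with a leaf until it becomes available: if its marginal value turns negative in the meantime, then it is available at once.

\begin{lem}\label{lem:wait}
Let $v,w\in C$ with $w\geq0$ and $v_a<0$, and let $t<t'$. If $a$ is not available for $w$ at any level in $(t,t']$, then $a$ is available for $v$ at level $t$.
\end{lem}
\begin{proof}
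We claim that for every $b\neq a$
\begin{equation}\label{eq:cross}
w_a\,\ell_b(v)\geq v_a\,\ell_b(w).
\end{equation}
By Lemma~\ref{lem:pair} we have $\ell_b(v)\geq0$, so the claim is clear if $\ell_b(w)\geq0$. Otherwise it is the inequality of Lemma~\ref{lem:pair} for the vectors $v[b\la\ell_b(v)]$ and $w[b\la\ell_b(w)]$.

Multiply \eqref{eq:cross} by $\mu_b$, sum over $b\neq a$, and add $(\mu_a-t)v_aw_a$ to both sides. This gives
\begin{equation}\label{eq:wait}
w_a\big(V_a(v)-tv_a\big)\geq v_a\big(V_a(w)-tw_a\big).
\end{equation}
If $w_a=0$, the hypothesis says $V_a(w)<0$, and \eqref{eq:wait} reads $0\geq v_aV_a(w)>0$. So $w_a>0$. By continuity the hypothesis gives $V_a(w)-tw_a\leq0$. The right hand side of \eqref{eq:wait} is therefore nonnegative, and $V_a(v)\geq tv_a$ follows.
\end{proof}

\subsection{Properties of Greedy Vectors}

Let $f$ and $C_1,\dots,C_n$ be as in Theorem~\ref{thm:minmax}. The first lemma does not use tameness.

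\begin{lem}\label{lem:valid}
Every $y\in B(f)$ satisfies $\ol y(T)\leq f(T)$ for all $T\in\TTT^n$.
\end{lem}
\begin{proof}
We may assume that $y$ is the greedy vector of $K$ and the ordering $1,\dots,n$. Put
\[
U^i:=(K_1,\dots,K_i,T_{i+1},\dots,T_n),\quad w^i:=\partial_if(K^{i-1}),\quad v^i:=\partial_if(U^i[i\la\oo]),
\]
and let $v^i_\oo:=0$. Then $U^0=T$, $U^n=K$ and $f(U^{i-1})-f(U^i)=v^i_{T_i}-v^i_{K_i}$. As $f(K)=\sum_iw^i_{K_i}$, we obtain
\[
f(T)=\sum_{i=1}^n\big(w^i_{K_i}-v^i_{K_i}+v^i_{T_i}\big).
\]
By \eqref{eq:dr} we have $v^i\leq w^i$. So the $i$-th summand is nonnegative if $T_i=\oo$, and it equals $w^i_{K_i}$ if $T_i=K_i$. In the remaining case it is at least $v^i_{T_i}$, which is at least $\ell_{T_i}(w^i)$ by \eqref{eq:floor}. In each case it is at least $y_{iT_i}$.
\end{proof}

Let
\[
Q:=\menge{\mu\in\RR_{\geq0}^{n\times\LLL}}{\textstyle\sum_a\mu_{ia}\leq1\mbox{ for all }i\in[n]}.
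\]
The vertices of $Q$ are the incidence vectors $\chi_T$ of labelings, and $\langle y,\chi_T\rangle=\ol y(T)$.

\begin{lem}\label{lem:greedy}
For every $\mu\in Q$ there is a chain $K^0\leq\dots\leq K^n$ whose greedy vector $y$ satisfies
\[
\langle y,\mu\rangle\geq\min_{0\leq h\leq n}f(K^h).
\]
It can be found in strongly polynomial time, with $O(n^2k)$ evaluations of $f$.
\end{lem}
\begin{proof}
We maintain a labeling $K$ and a level $t$, starting from $K=\0$ and $t=1$. A pair $(i,a)$ with $K_i=\oo$ is called available if $a$ is available for $\partial_if(K)$, with respect to $C_i$ and $\mu_i$. Repeat the following $n$ times.
\begin{enumerate}
\item If no pair is available at level $t$, decrease $t$ to the largest smaller level at which some pair is available.
\item Choose a pair $(i,a)$ that is available at level $t$ and set $K_i:=a$.
\end{enumerate}
We show by induction that whenever no pair is available in Step~1, all vectors $\partial_if(K)$ with $K_i=\oo$ are nonnegative, and the new level exists and is nonnegative.

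Suppose that, at the start of an iteration, $v=\partial_if(K)$ has an entry $v_a<0$. If the level has never been decreased, then $(i,a)$ is available by Lemma~\ref{lem:ends}. Otherwise consider the last decrease, from some $t'$ to the current level $t$, and let $w$ be the marginal vector of $i$ at that moment. By induction $w\geq0$. By the choice of $t$, the leaf $a$ was not available for $w$ at any level in $(t,t']$. Lemma~\ref{lem:wait} shows that $(i,a)$ is available now.

So if no pair is available, all marginal vectors are nonnegative. By Lemma~\ref{lem:ends} some pair is available at level $0$. Availability of a pair with $w_a=0$ does not depend on the level. Hence the new level is the largest of the ratios $V_a(w)/w_a$ over the pairs with $w_a>0$, and it lies in $[0,t)$. This completes the induction.

Let $K^h$ be the labeling after the $h$-th iteration, and let $t_h$ be the level used in its Step~2. With $t_0:=1$ and $t_{n+1}:=0$ we have $t_0\geq t_1\geq\dots\geq t_{n+1}$. Every chosen pair was available, so
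\[
\langle y,\mu\rangle\geq\sum_{h=1}^nt_h\big(f(K^h)-f(K^{h-1})\big)=\sum_{h=0}^n(t_h-t_{h+1})f(K^h),
\]
where we used $f(K^0)=0$. The right hand side is a convex combination of the values $f(K^h)$. Each iteration needs at most $nk$ new values of $f$ and at most $nk$ floors.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minmax}}

For the algorithm we use two standard results. A \emph{separation oracle} for a polyhedron $P\subseteq\RR^N$, given a point $\mu$, either asserts $\mu\in P$ or returns a vector $g\neq0$ with $\langle g,z\rangle<\langle g,\mu\rangle$ for all $z\in P$.
\begin{itemize}
\item[(E)] \cite[Theorem 6.4.1]{GLS}. Let $P$ be definable by linear inequalities of encoding length at most $\varphi$ each. Suppose that $P$ has a separation oracle whose answers have length polynomial in $N$, $\varphi$ and the length of the query. Then one can decide deterministically whether $P$ is empty in time polynomial in $N$ and $\varphi$.
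\item[(R)] \cite{FrankTardos}. Given $y\in\mathbb Q^N$ and a positive integer $M$, one can compute an integer vector $\hat y$ such that $\langle\hat y,z\rangle$ and $\langle y,z\rangle$ have the same sign for all integer $z$ with $\|z\|_1\leq M$. The length of $\hat y$ and the number of arithmetic operations are polynomial in $N$ and $\log M$, and the computation uses polynomial space.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:minmax}]
We have $-\|y\|^-=\min_T\ol y(T)=\min_{\mu\in Q}\langle y,\mu\rangle$. Thus Lemma~\ref{lem:valid} gives ``$\geq$'' in \eqref{eq:minmax}. The minimax theorem for the polytopes $B(f)$ and $Q$, together with Lemma~\ref{lem:greedy}, gives
\[
\max_{y\in B(f)}\min_{\mu\in Q}\langle y,\mu\rangle=\min_{\mu\in Q}\max_{y\in B(f)}\langle y,\mu\rangle\geq\min_Tf(T).
\]

To find a minimizer, run the algorithm (E) with $N=nk$ and with $\varphi=O(nk)$ large enough to describe the empty set and every single $0/1$-point. Answer each query $\mu$ as follows.

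If $\mu\notin Q$, return the normal of a violated inequality of $Q$. Otherwise apply Lemma~\ref{lem:greedy} and record the labelings $K^0,\dots,K^n$. If the greedy vector $y$ is zero, stop, since then $\0$ is a minimizer by Lemma~\ref{lem:valid}. If not, let $D$ be the least common denominator of the entries of $\mu$, and return the vector $\hat y$ given by (R) for $M=2nD$.

These answers have polynomial length and are correct for $P=\emptyset$. So, unless we stop early, the run ends after a number of steps polynomial in $n$ and $k$ and declares $P$ empty. We then output the best among $\0$ and the recorded labelings. Let $\beta$ be its value.

Suppose that $f(T)<\beta$ for some $T$. For each query $\mu\in Q$, Lemmas~\ref{lem:valid} and~\ref{lem:greedy} give
\[
\langle y,\chi_T\rangle\leq f(T)<\beta\leq\langle y,\mu\rangle .
\]
The vector $D(\mu-\chi_T)$ is integral with $L^1$-norm at most $M$, so $\langle\hat y,\chi_T\rangle<\langle\hat y,\mu\rangle$ too. Hence all our answers are also correct for $P=\{\chi_T\}$. The algorithm (E) would declare this set empty, a contradiction.
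\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}(a)]
Let $C$ be proper. Then Theorem~\ref{thm:minmax} applies. If we only count evaluations, rationality is not needed: a real vector has the same signs as some rational vector on any finite set of integer vectors, so $\hat y$ still exists.

Now let $\ell_a(w)=-\infty$ for some $w\in C$. Applying Lemma~\ref{lem:pair} to $v=w[a\la s]$ with $s\ra-\infty$ shows that no $v'\in C$ has a negative entry $v'_b$ with $b\neq a$. So replacing a leaf $b\neq a$ by $\oo$ never increases $f$. It remains to minimize the submodular restriction of $f$ to $\{\oo,a\}^n$, which takes strongly polynomial time \cite{GLS}.
\end{proof}

Tameness can now be described in another way: it is the Min-Max-Theorem for a single variable.

\begin{cor}
A proper upper set $C$ is tame if and only if \eqref{eq:minmax} holds for all $f\in\FFF(C)$ with $n=1$.
\end{cor}
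\begin{proof}
One direction is Theorem~\ref{thm:minmax}. Given an obstruction, let $f(a):=w_a$, so that $\min f=0$. A point $\sum_bq_b\gamma(w,b)$ of $B(f)$ has $a$-th entry at most $q_aw_a-(1-q_a)u_a$ for $a\in A$. If the point were nonnegative, we would get $\sum_{a\in A}q_a>1$. So the maximum in \eqref{eq:minmax} is negative.
\end{proof}

\section{Sets with an Obstruction}\label{sec:hard}

In this section we fix an obstruction $(A,w,u)$ in $C$. We may assume that it is rational, since we can increase $w$ and decrease $u$ slightly. Put
\[
d_a:=u_a+w_a,\qquad d:=\max_{a\in A}d_a,\qquad\kappa:=\Big(\sum_{a\in A}\frac1{d_a}\Big)^{-1},\qquad p_a:=\frac\kappa{d_a}.
\]
Then $p$ is a probability vector on $A$. By the definition of an obstruction,
\begin{equation}\label{eq:delta}
\sum_{a\in A}p_au_a=\kappa+3\delta\qquad\mbox{for some }\delta>0 .
\end{equation}
For $H\in A^n$ and a threshold $\theta\geq0$ define
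\[
f_0(T):=\sum_{i\in\supp(T)}w_{T_i},\qquad s_H(T):=\sum_{i:\,T_i=H_i}d_{H_i},
\]
\[
f_H(T):=f_0(T)-\max\{0,\,s_H(T)-\theta\}.
\]

\begin{lem}\label{lem:hidden}
The functions $f_0$ and $f_H$ belong to $\FFF(C)$. We have $\min f_0=0$ and $f_H(H)\leq\theta-\sum_iu_{H_i}$.
\end{lem}
\begin{proof}
All marginal vectors of $f_0$ equal $w$. The vector $\partial_if_H(T)$ arises from $w$ by decreasing the entry $H_i$. The amount lies in $[0,d_{H_i}]$ and is a nondecreasing function of $s_H(T)$. This gives \eqref{eq:dr}, and it shows that $\partial_if_H(T)\geq w[H_i\la-u_{H_i}]\in C$. The last two claims follow from $w\geq0$ and $f_H\leq f_0-s_H+\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dich}(b)}

\begin{proof}
Let $\theta:=\lceil(\kappa+\delta)n\rceil$ and $\eta:=\exp(-2\delta^2n/d^2)$. Draw the entries of $H$ independently from $p$.

For a fixed $T$, the number $s_H(T)$ is a sum of $n$ independent variables in $[0,d]$, each with mean at most $\kappa$. Hoeffding's inequality gives
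\begin{equation}\label{eq:hoeff}
\Pr[f_H(T)\neq f_0(T)]=\Pr[s_H(T)>\theta]\leq\eta .
\end{equation}
In the same way, \eqref{eq:delta} gives $\sum_iu_{H_i}\geq(\kappa+2\delta)n$ with probability at least $1-\eta$. In that case $\min f_H<0$ for large $n$, by Lemma~\ref{lem:hidden}.

Consider an algorithm with at most $m$ evaluations, and fix its random choices. By \eqref{eq:hoeff}, its run on $f_H$ differs from its run on $f_0$ with probability at most $m\eta$. If the algorithm is correct, it reports a negative minimum with probability at most $1/3$ on $f_0$, and with probability at least $2/3-\eta$ on $f_H$. Hence $(m+1)\eta\geq1/3$.

Finally, take any $m$ labelings, where $(m+1)\eta<1$. Then some $f_H$ agrees with $f_0$ on all of them and has a negative minimum. So these values do not certify $f_0\geq0$.
\end{proof}

\subsection{Functions Given by Circuits}

The dividing line stays the same if we may inspect a program for $f$. The proof follows the method of \cite{DV}.

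\begin{theorem}\label{thm:circuit}
Suppose that $C$ is not tame. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm decides whether $\min f<0$, given a Boolean circuit that evaluates a function $f\in\FFF(C)$.
\end{theorem}
\begin{proof}
By \cite{VV} it suffices to reduce from satisfiability of formulas with at most one satisfying assignment. Let the formula have $N$ variables. Let $q$ be the least power of two with $q\geq c_0N$, where $c_0$ is a large constant depending only on the obstruction. Choose $\lambda:\FF_q\ra A$ such that the frequencies $p'_a:=|\lambda^{-1}(a)|/q$ are close enough to $p_a$ to give
\[
p'_ad_a\leq\kappa+\delta/3\quad\mbox{for all }a\in A,\qquad\sum_ap'_au_a\geq\kappa+2\delta .
\]
We use $n:=q^3$ coordinates $(x,\alpha,\beta)\in\FF_q^3$ and $\theta:=\lceil(\kappa+\delta)n\rceil$. For $z\in\{0,1\}^N$ let $P_z$ be the polynomial over $\FF_q$ with coefficient vector $z$, and put
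\[
H(z)_{x,\alpha,\beta}:=\lambda(\alpha P_z(x)+\beta).
\]
Each $a\in A$ occurs $p'_an$ times in $H(z)$, so $\min f_{H(z)}<0$ by Lemma~\ref{lem:hidden}. Let $f:=f_{H(z)}$ if $z$ is the satisfying assignment, and $f:=f_0$ if there is none. It remains to evaluate $f(T)$ in polynomial time. For this it suffices to list all $z$ with $s_{H(z)}(T)>\theta$ and to test them in the formula.

On functions of $(\alpha,\beta)$ we use the inner product given by averaging. Let $\tau_{x,a}$ be the indicator of $T_{x,\alpha,\beta}=a$. For $e\in\FF_q$, let $\psi_{e,a}$ be the indicator of $\lambda(\alpha e+\beta)=a$. Then
\[
\frac{s_{H(z)}(T)}n=\frac1q\sum_xS(x,P_z(x)),\qquad\mbox{where }S(x,e):=\sum_{a\in A}d_a\langle\tau_{x,a},\psi_{e,a}\rangle\leq d .
\]
Call $(x,e)$ \emph{heavy} if $S(x,e)>\kappa+2\delta/3$. If $s_{H(z)}(T)>\theta$, then $P_z$ passes through at least $\delta q/(3d)$ heavy points.

We have $\sum_ad_a\langle\tau_{x,a},p'_a\rangle\leq\kappa+\delta/3$. So a heavy point satisfies $\langle\tau_{x,a},\psi_{e,a}-p'_a\rangle>\delta/(3kd)$ for some $a$. For $e\neq e'$ the values $\alpha e+\beta$ and $\alpha e'+\beta$ are independent and uniform. Thus, for fixed $a$, the functions $\psi_{e,a}-p'_a$ are pairwise orthogonal and have norm at most $1$. By Bessel's inequality each $x$ lies in at most $k(3kd/\delta)^2$ heavy points, so there are $m=O(q)$ heavy points in total.

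Given $m$ points of $\FF_q^2$, the algorithm of \cite{GS} lists all polynomials of degree at most $N$ through more than $\sqrt{Nm}$ of them, in time polynomial in $m$, $N$ and $q$. For large $c_0$ we have $\delta q/(3d)>\sqrt{Nm}$, so this list contains every required $P_z$.
\end{proof}

\section{The Harmonic Cone}\label{sec:cone}

We now apply the classification. For two leaves it shows that skew bisubmodularity is the exact limit.

\begin{prop}
For $\LLL=\{1,2\}$, an upper set is tame if and only if it lies in a half-plane $\alpha w_1+\beta w_2\geq0$ with $\alpha,\beta\geq0$ not both zero.
\end{prop}
\begin{proof}
An obstruction satisfies $u_1u_2>w_1w_2$. This is incompatible with $\alpha u_1\leq\beta w_2$ and $\beta u_2\leq\alpha w_1$.

Conversely, let $C$ be tame. If no vector of $C$ has a negative second entry, take $(\alpha,\beta)=(0,1)$. Otherwise take $\alpha=1$ and $\beta=\inf\menge{v'_1/|v'_2|}{v'\in C,\ v'_2<0}$. Vectors with a negative second entry lie in the half-plane by the choice of $\beta$. Those with a negative first entry do so by Lemma~\ref{lem:pair}.
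\end{proof}

For general $k$ we define the \emph{harmonic cone}
\[
\Lambda:=\Big\{w\in\RR^\LLL\ \Big|\ \sum_aw_aq_a^2\geq0\mbox{ for all }q\in\RR^\LLL\mbox{ with }\sum_aq_a=0\Big\}.
\]
It is known as the hyperbolicity cone of the elementary symmetric polynomial of degree $k-1$, see \cite{Sanyal}. It is a convex upper set, it is invariant under permutations of the leaves, and $\Lambda\subseteq D_1$, with equality for $k=2$. So $\FFF(\Lambda)$ is a convex cone of $k$-submodular functions that generalizes the bisubmodular functions.

\begin{theorem}\label{thm:cone}
The harmonic cone is tame, and no larger upper set is tame. Its floors are
\begin{equation}\label{eq:harm}
\ell_a(w)=-\Big(\sum_{b\neq a}\frac1{w_b}\Big)^{-1},
\end{equation}
read as $0$ if $w_b=0$ for some $b\neq a$. In particular, the functions in $\FFF(\Lambda)$ can be minimized in strongly polynomial time.
\end{theorem}
\begin{proof}
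For $w\in\Lambda$, scaling $q$ to $q_a=-1$ shows that
\[
-\ell_a(w)=\inf\Big\{\sum_{b\neq a}w_bq_b^2\ \Big|\ \sum_{b\neq a}q_b=1\Big\}\ \geq\ -w_a .
\]
If some $w_b$ with $b\neq a$ is zero, then $w\geq0$ because $w\in D_1$, and the infimum is $0$. Otherwise we use that a quadratic function bounded from below attains its minimum. At a minimizer all products $w_bq_b$ are equal, and their common value is the minimum. This gives \eqref{eq:harm}.

For a strictly positive $w$ and $u^*_a:=-\ell_a(w)$, formula \eqref{eq:harm} yields
\begin{equation}\label{eq:one}
\sum_{a\in\LLL}\frac{u^*_a}{u^*_a+w_a}=\sum_{a\in\LLL}\frac{1/w_a}{\sum_b1/w_b}=1 .
\end{equation}
An obstruction in $\Lambda$ would satisfy $w_b\geq u_a>0$ for all $a\in A$ and $b\neq a$. As $|A|\geq2$, the vector $w$ would be strictly positive. Since $u_a\leq u_a^*$, this contradicts \eqref{eq:one}.

Now let $C\supseteq\Lambda$ be tame and suppose that $v\in C\setminus\Lambda$. By Lemma~\ref{lem:pair}, $v$ has exactly one negative entry $v_a$. As $\Lambda$ is closed, we may increase the other entries slightly and assume that they are positive. For $w:=v[a\la1]$ we have $-v_a>u^*_a$. By \eqref{eq:one}, the numbers $u_a:=-v_a$ and $u_b:=u_b^*$ for $b\neq a$ form an obstruction in $C$, a contradiction.
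\end{proof}

Multiplying each coordinate by its own positive number preserves tameness. So all rescalings of $\Lambda$ are maximal tame sets too. For $k\geq3$ they do not cover all tame sets. Consider the upper set generated by
\[
(-2,1,4),\qquad(4,-2,1),\qquad(1,4,-2).
\]
It is tame, as the sum in the definition of an obstruction is at most $\frac23+\frac13$ for $|A|=2$ and at most $\frac13+\frac13+\frac13$ for $|A|=3$. But no rescaling by positive factors $c_1,c_2,c_3$ moves it into $D_1$, since this would require $c_2\geq2c_1$, $c_3\geq2c_2$ and $c_1\geq2c_3$.

\begin{cor}\label{cor:rho}
For $\rho\geq1$, the functions in $\FFF(D_\rho)$ can be minimized in strongly polynomial time if $\rho\geq k-1$. Otherwise exponentially many evaluations are needed.
\end{cor}
\begin{proof}
Let $\rho\geq k-1$ and $w\in D_\rho$ with $w_a<0$. Then $w_b\geq(k-1)|w_a|$ for $b\neq a$. If $\sum_bq_b=0$, then $q_a^2\leq(k-1)\sum_{b\neq a}q_b^2$, so $w\in\Lambda$. Hence $D_\rho\subseteq\Lambda$.

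If $\rho<k-1$, then $A=\LLL$, $w_a=\rho$ and $u_a=1$ form an obstruction.
\end{proof}

For $\rho=1$ and $k\geq3$, the hard functions take integer values in $[-n,n]$. So there is no pseudo-polynomial algorithm either. The zero vector lies in the polyhedron $P(f)$ of \cite{HK} exactly when $f\geq0$, so Theorem~\ref{thm:dich}(b) also shows that $P(f)$ is not well-characterized in the oracle model. The next theorem says how much can still be achieved for arbitrary $k$-submodular functions.

\begin{theorem}\label{thm:approx}
Let $f$ be $k$-submodular, and let $c_i$ be the second smallest entry of $\partial_if(\0)$. In strongly polynomial time one can find a labeling $T$ with
\[
f(T)\leq\min_{U\in\TTT^n}\Big(f(U)+\Big(1-\frac2k\Big)\sum_{i\in\supp(U)}c_i\Big).
\]
For $k\geq3$, this guarantee with any smaller constant in place of $1-2/k$ requires exponentially many evaluations, also for randomized algorithms.
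\end{theorem}
\begin{proof}
We may assume $f(\0)=0$. Put $\lambda:=1-2/k$, and let $g(U)$ be the function minimized on the right hand side. It is orthant submodular. Since $\partial_if(\0)\in D_1$, we have $c_i\geq0$ and thus $f\leq g$. By Corollary~\ref{cor:rho} it suffices to show $g\in\FFF(D_{k-1})$.

A marginal vector of $g$ has the entries $v_b+\lambda c_i$, where $v\in D_1$ and $v\leq\partial_if(\0)$. Suppose that its entry $a$ is negative, and put $s:=-v_a$. Then $v_b\geq s$ for all $b\neq a$, which implies $s\leq c_i$. As $k\lambda=k-2$, we get
\[
(k-1)(v_a+\lambda c_i)+(v_b+\lambda c_i)\geq(k-2)(c_i-s)\geq0 .
\]
The other inequalities of $D_{k-1}$ follow from these.

For the lower bound fix $\lambda'<\lambda$ and $0<\varepsilon<\lambda-\lambda'$. Use the functions $f_H$ for $A=\LLL$ and $w_a=u_a=1$, with $H$ uniform and $\theta=(2/k+\varepsilon)n$. For large $n$ all $c_i$ equal $1$, and $f_H(H)+\lambda'n\leq\theta-n+\lambda'n<0$. So the algorithm must find a labeling on which $f_H$ differs from $f_0$. As in \eqref{eq:hoeff}, any fixed labeling has this property with probability at most $e^{-\varepsilon^2n/2}$. We conclude as before, counting the output as one more evaluation.
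\end{proof}

\section{Relation to Multimatroids}\label{sec:multi}

Rank functions of Bouchet's $k$-matroids \cite{Bouchet} are $k$-submodular \cite{HK}. In our notation they are the orthant submodular functions $r$ with $r(\0)=0$ whose marginal vectors are all of the form $\1$ or $\1-\chi_a$. Here $\1$ is the all-one vector and $\chi_a$ is a unit vector. We can say for which vectors $x$ the rank inequalities $\ol x(T)\leq r(T)$ can be tested.

\begin{prop}\label{prop:multi}
Let $r$ be the rank function of a $k$-matroid, given by an oracle.
\begin{enumerate}
\item[(a)] For $x\in Q$, the function $r-\ol x$ can be minimized in strongly polynomial time.
\item[(b)] Fix $\xi\in[0,1]^\LLL$ with $\sum_a\xi_a>1$, and let $x_i=\xi$ for all $i$. Then deciding whether $\ol x\leq r$ needs exponentially many evaluations.
\end{enumerate}
\end{prop}
\begin{proof}
Let $C_i$ be the upper set generated by the vectors $\1-x_i-\chi_a$ for $a\in\LLL$. It is proper, its floors can be read off from these $k$ vectors, and $r-\ol x\in\FFF(C_1,\dots,C_n)$.

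For (a), suppose that $C_i$ has an obstruction. For $a\in A$, the vector $w[a\la-u_a]$ dominates a generator with a negative entry $a$, and this can only be $\1-x_i-\chi_a$. As $|A|\geq2$, we get $u_a\leq x_{ia}$ and $w_a\geq1-x_{ia}$ for all $a\in A$. So the sum of the obstruction is at most $\sum_ax_{ia}\leq1$, a contradiction. Theorem~\ref{thm:minmax} applies.

For (b), use the obstruction with $A=\menge{a}{\xi_a>0}$, $w=\1-\xi$ and $u_a=\xi_a$. All $d_a$ equal $1$, and $\theta$ is an integer. Hence $f_0+\ol x$ and $f_H+\ol x$ are rank functions of $k$-matroids, and the proof of Theorem~\ref{thm:dich}(b) applies.
\end{proof}

For rank functions $r_1,\dots,r_m$ of $k$-matroids, where $m\geq2$, consider the function $r_1(T)+\dots+r_m(T)-|T|$. If one of its marginal vectors has a negative entry, then this entry is $-1$ and all others are $m-1$. So the function lies in $\FFF(D_{m-1})$ and can be minimized efficiently if $m\geq k$. For $m<k$ this is impossible, by Proposition~\ref{prop:multi}(b) with $\xi=\1/m$.

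The positive statements of this section are close to Bouchet's greedy algorithm and covering theorem \cite{BouchetGreedy,Bouchet}. What the classification adds is that their range cannot be enlarged.

\section{Discussion}\label{sec:disc}

For the classes $\FFF(C)$, polynomially many evaluations suffice exactly when short certificates exist, and both are decided by a single variable. Our results have three limitations.

First, the algorithm has to know the sets $C_i$. This cannot be avoided in general. Each hard function $f_H$ lies in $\FFF(C_1,\dots,C_n)$ for the tame sets generated by the single vectors $w[H_i\la-u_{H_i}]$, and knowing these sets means knowing $H$.

Second, the algorithm relies on the ellipsoid method. Lemma~\ref{lem:greedy} and the polytope $B(f)$ provide the kind of data with which combinatorial algorithms for $k=2$ work \cite{MF}. We do not have a combinatorial polynomial algorithm for $\FFF(\Lambda)$ when $k\geq3$.

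Third, the lower bound uses that $C$ is closed upwards. If the marginal vectors are confined to an arbitrary set, our algorithm applies whenever the upper set it generates is tame. We have not classified the remaining sets.

\begin{thebibliography}{99}

\bibitem{BouchetGreedy} A.~Bouchet. Greedy algorithm and symmetric matroids. \emph{Math. Program.} 38 (1987), 147--159.

\bibitem{Bouchet} A.~Bouchet. Multimatroids I. Coverings by independent sets. \emph{SIAM J. Discrete Math.} 10 (1997), 626--646.

\bibitem{BCR} J.~Brown-Cohen and P.~Raghavendra. Combinatorial optimization algorithms via polymorphisms. arXiv:1501.01598.

\bibitem{BFNS} N.~Buchbinder, M.~Feldman, J.~Naor and R.~Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. \emph{SIAM J. Comput.} 44 (2015), 1384--1402.

\bibitem{Chen} S.~Chen. A tight oracle threshold for $k$-submodular maximization. arXiv:2610.26677.

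\bibitem{DV} S.~Dobzinski and J.~Vondr\'ak. From query complexity to computational complexity. \emph{Proc. STOC}, 2012.

\bibitem{Edmonds} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, Gordon and Breach, 1970, 69--87.

\bibitem{FMV} U.~Feige, V.~Mirrokni and J.~Vondr\'ak. Maximizing non-monotone submodular functions. \emph{SIAM J. Comput.} 40 (2011), 1133--1153.

\bibitem{FrankTardos} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica} 7 (1987), 49--65.

\bibitem{Fuji} S.~Fujishige. A min-max theorem for bisubmodular polyhedra. \emph{SIAM J. Discrete Math.} 10 (1997), 294--308.

\bibitem{FKMTT} S.~Fujishige, T.~Kir\'aly, K.~Makino, K.~Takazawa and S.~Tanigawa. Minimizing submodular functions on diamonds via generalized fractional matroid matchings. \emph{J. Combin. Theory Ser. B} 157 (2022), 294--345.

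\bibitem{FT} S.~Fujishige and S.~Tanigawa. A min-max theorem for transversal submodular functions and its implications. \emph{SIAM J. Discrete Math.} 28 (2014), 1855--1875.

\bibitem{FTY} S.~Fujishige, S.~Tanigawa and Y.~Yoshida. Generalized skew bisubmodularity: a characterization and a min-max theorem. \emph{Discrete Optim.} 12 (2014), 1--9.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 2nd edition, 1993.

\bibitem{GS} V.~Guruswami and M.~Sudan. Improved decoding of Reed--Solomon and algebraic-geometry codes. \emph{IEEE Trans. Inform. Theory} 45 (1999), 1757--1767.

\bibitem{HK} A.~Huber and V.~Kolmogorov. Towards minimizing $k$-submodular functions. arXiv:1309.5469. Short version in \emph{Proc. ISCO}, 2012, 451--462.

\bibitem{HKr} A.~Huber and A.~Krokhin. Oracle tractability of skew bisubmodular functions. \emph{SIAM J. Discrete Math.} 28 (2014), 1828--1837.

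\bibitem{HKP} A.~Huber, A.~Krokhin and R.~Powell. Skew bisubmodularity and valued CSPs. \emph{SIAM J. Comput.} 43 (2014), 1064--1084.

\bibitem{ITY} S.~Iwata, S.~Tanigawa and Y.~Yoshida. Improved approximation algorithms for $k$-submodular function maximization. \emph{Proc. SODA}, 2016.

\bibitem{KTZ} V.~Kolmogorov, J.~Thapper and S.~\v{Z}ivn\'y. The power of linear programming for general-valued CSPs. \emph{SIAM J. Comput.} 44 (2015), 1--36.

\bibitem{KY} S.~K\"u\c{c}\"ukyavuz and Q.~Yu. Mixed-integer programming approaches to generalized submodular optimization and its applications. arXiv:2304.00479.

\bibitem{MF} S.~T. McCormick and S.~Fujishige. Strongly polynomial and fully combinatorial algorithms for bisubmodular function minimization. \emph{Math. Program.} 122 (2010), 87--120.

\bibitem{Modular} A polynomial time algorithm for minimizing submodular functions on modular lattices. Preprint, arXiv:2612.47210.

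\bibitem{Qi} L.~Qi. Directed submodularity, ditroids and directed submodular flows. \emph{Math. Program.} 42 (1988), 579--599.

\bibitem{Sanyal} R.~Sanyal. On the derivative cones of polyhedral cones. \emph{Adv. Geom.} 13 (2013), 315--321.

\bibitem{TZ} J.~Thapper and S.~\v{Z}ivn\'y. The complexity of finite-valued CSPs. \emph{J. ACM} 63 (2016), Article 37.

\bibitem{VV} L.~Valiant and V.~Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.} 47 (1986), 85--93.

\bibitem{WZ} J.~Ward and S.~\v{Z}ivn\'y. Maximizing $k$-submodular functions and beyond. \emph{ACM Trans. Algorithms} 12 (2016), Article 47.

\end{thebibliography}
\end{document}
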